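# SELF-CORRECTION OF THE SCALED MEMORYLESS BFGS METHOD FOR NONSMOOTH CONVEX OPTIMIZATION WITH SLOWLY VANISHING ERRORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ou and Zhou proved global convergence of a scaled memoryless BFGS method for the Moreau-Yosida regularization of a convex function with bounded level sets. Their error tolerances decay geometrically and are tied to the squared steplength, and their secant vector carries a fixed shift. We obtain their conclusion, with the same direction and line search, for every nonincreasing sequence of tolerances that tends to zero. For any other nonincreasing sequence it can fail. A second method, with a new line search, also dispenses with the fixed shift. If its errors and its nonmonotonicity are bounded by an arbitrary fixed multiple of the squared approximate gradient, it converges at rate $O(1/k)$ for bounded level sets and linearly under quadratic growth, with constants independent of the dimension. Neither proof needs uniformly bounded condition numbers. As a by-product, the classical Perry-Shanno method with Wolfe steps attains the complexity orders of gradient descent on smooth convex functions with bounded level sets and on smooth strongly convex functions.

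*Mathematics Subject Classification.* 90C25, 90C53, 65K05.

*Key words and phrases.* Nonsmooth convex optimization, memoryless BFGS method, Moreau-Yosida regularization, inexact evaluation, rate of convergence.

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ be convex and not necessarily differentiable. We study the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

through its Moreau-Yosida regularization with a fixed parameter $\lambda>0$,

$$F(x)=\min_{z\in\mathbb R^n}\Phi(x,z),\qquad \Phi(x,z)=f(z)+\frac1{2\lambda}\|z-x\|^2. \tag{2}$$

The function $F$ is smooth and has the same minimizers as $f$. Its values and gradients, however, come from an inner minimization, whose cost grows as its tolerance $\epsilon$ decreases. Fukushima and Qi [5] showed how to work with the resulting approximations $F^\alpha(x,\epsilon)$ and $g^\alpha(x,\epsilon)$.

Conjugate gradient methods suit this approach because they store few vectors. Several of them, from Yuan, Wei and Li [22] to the recent method of Jauny and Kumar [9], truncate their coefficients so that every direction satisfies uniform angle and length bounds. The analysis in [9] assumes a bounded level set and $\epsilon_k=o(\|d_k\|^2)$, where $d_k$ is the direction. It also gives a linear rate for strongly convex $f$ under further conditions on the tolerances.

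Ou and Zhou [13] instead use the scaled memoryless BFGS direction of Andrei [1]. As in [2, 10], they add $ts_k$ to the gradient difference, where $s_k=x_{k+1}-x_k$ and $t>0$ is fixed. Their tolerances obey

$$\epsilon_{k+1}=\gamma\min\{\epsilon_k,\ \nu\|s_k\|^2\},\qquad 0<\gamma<1,\quad \nu>0. \tag{3}$$

Their main result [13, Theorem 4.7] states that, if a level set of $F$ is bounded, then

$$\lim_{k\to\infty}\|g^\alpha(x_k,\epsilon_k)\|=0,\quad\text{and every accumulation point of }\{x_k\}\text{ solves (1).} \tag{4}$$

The shift and the rule (3) serve to keep the BFGS matrices uniformly well conditioned, and [13, Remark 3.3] calls the link between tolerance and steplength essential. The difficulty is that, after a short step, the gradient difference may consist mostly of error. Xie, Byrd and Nocedal [21] meet the same difficulty in the full BFGS method and lengthen the differencing interval. Abstract results on nonmonotone descent, such as [17], assume at every iteration a bound on the gradient in terms of the step, which is just what is in doubt here.

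Both devices of [13] have a price. Rule (3) demands exponentially accurate inner solutions however slowly the outer iteration progresses. The shift perturbs the secant equation even for exact data. This paper removes both restrictions.

1. With the direction and line search of [13], and with bounded level sets, (4) holds for **every nonincreasing sequence $\epsilon_k\to0$**. No summability and no relation to the steps is needed (Theorem 4.4). The condition $\epsilon_k\to0$ is necessary. For summable tolerances, including (3), it is enough that $f$ be bounded below.

2. A second method has **no fixed shift** and satisfies (4) for bounded level sets and any tolerances tending to zero. Under relative bounds of arbitrary size on its errors and its nonmonotonicity, it has the rate $O(D^2/(\lambda k))$, where $D$ is the diameter of the initial level set, and a linear rate under quadratic growth (Theorem 4.8).

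3. For smooth strongly convex functions with condition number $\kappa$, the **unmodified** memoryless BFGS direction with Wolfe steps gains a fixed factor of accuracy in $O(\kappa)$ iterations on average with the Perry-Shanno scaling, and in $O(\kappa(1+\log\kappa))$ with Andrei's scaling (Theorem 5.1). Bounding each angle separately gives $\kappa^2$ and $\kappa^3$. For the Polak-Ribière-Polyak method with exact line search, we improve the order $\kappa^2$ of Das Gupta, Freund, Sun and Taylor [3] to $\kappa$.

The proofs show that a poor direction corrects itself, in length or in angle, when the gradient changes little. The correction of the angle for exact gradients goes back to Powell [15]; see also Shanno [18] and Gilbert and Nocedal [6]. Multiplying one-step estimates and then comparing arithmetic and geometric means is an idea from Powell's analysis of the full BFGS method [14].

Section 2 collects the background and Section 3 states the two methods. Section 4 contains their analysis, Section 5 treats smooth problems, and Section 6 concludes.

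Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $f^*=\inf f$, and $X^*$ is the solution set of (1).

## 2. Preliminaries.

Let $p(x)$ be the minimizer in (2). The following facts are in [8, Chapter XV].

**Proposition 2.1.** *The function $F$ is convex and differentiable, and $F\le f$. Its gradient $g(x)=(x-p(x))/\lambda$ belongs to $\partial f(p(x))$ and is Lipschitz continuous with constant $1/\lambda$. Moreover, $\inf F=f^*$, and $x\in X^*$ if and only if $g(x)=0$.*

We write $p^\alpha(x,\epsilon)$ for any point $z$ with $\Phi(x,z)\le F(x)+\epsilon$. Such a point can be computed by cutting planes [4]. Put

$$F^\alpha(x,\epsilon)=\Phi(x,p^\alpha(x,\epsilon)),\qquad g^\alpha(x,\epsilon)=\frac{x-p^\alpha(x,\epsilon)}{\lambda}. \tag{5}$$

**Proposition 2.2** ([5]). *For every choice of $p^\alpha(x,\epsilon)$,*

$$F(x)\le F^\alpha(x,\epsilon)\le F(x)+\epsilon,\qquad \|g^\alpha(x,\epsilon)-g(x)\|\le\sqrt{2\epsilon/\lambda}. \tag{6}$$

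**Proposition 2.3** ([12, Theorem 2.1.5]). *If $\varphi$ is convex with an $L$-Lipschitz gradient, then for all $x,z$,*

$$\frac{\|\nabla\varphi(z)-\nabla\varphi(x)\|^2}{2L}\le\varphi(z)-\varphi(x)-\nabla\varphi(x)^T(z-x)\le\frac L2\|z-x\|^2. \tag{7}$$

All methods below have the form $x_{k+1}=x_k+\alpha_kd_k$ and use a nonzero approximate gradient $v_k$ at $x_k$. Let $s_k=x_{k+1}-x_k$ and $y_k=v_{k+1}-v_k$. Each method specifies a number $b_k>0$ and sets

$$w_k=y_k+t_ks_k,\qquad t_k=\frac{b_k-s_k^Ty_k}{\|s_k\|^2}. \tag{8}$$

Thus $w_k^Ts_k=b_k$, and $w_k$ and $y_k$ have the same component orthogonal to $s_k$. The directions are $d_0=-v_0$ and

$$d_{k+1}=-Q_{k+1}v_{k+1},\qquad Q_{k+1}=\theta_{k+1}V_k^TV_k+\frac{s_ks_k^T}{b_k},\qquad V_k=I-\frac{w_ks_k^T}{b_k}. \tag{9}$$

Except where stated otherwise, we use the scaling of [1, 13],

$$\theta_{k+1}=\|s_k\|^2/b_k. \tag{10}$$

The matrix $Q_{k+1}$ is positive definite, so the quantities

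$$G_k=\|v_k\|,\qquad h_k=-\frac{v_k^Td_k}{\|d_k\|},\qquad \Gamma_k=-v_k^Ts_k=h_k\|s_k\| \tag{11}$$

are positive, with $h_k\le G_k$ and $h_0=G_0$.

## 3. New methods.

The first method differs from that of [13] in leaving the tolerances free. It uses

$$b_k=t\|s_k\|^2+\max\{s_k^Ty_k,0\}. \tag{12}$$

**Algorithm 3.1**

**Step 0.** Choose $x_0$, positive numbers $t,\sigma,\epsilon_0$, numbers $\beta,\gamma\in(0,1)$, and $\eta\in[0,1)$. Set $C_0=F^\alpha(x_0,\epsilon_0)$ and $k=0$.

**Step 1.** Compute $v_k=g^\alpha(x_k,\epsilon_k)$. Stop if $v_k=0$.

**Step 2.** Compute $d_k$ from (8)–(10) and (12).

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$F^\alpha(x_k+\alpha d_k,\gamma\epsilon_k)\le C_k-\sigma\alpha^2\|d_k\|^2+\epsilon_k. \tag{13}$$

Set $x_{k+1}=x_k+\alpha_kd_k$, choose $\eta_k\in[0,\eta]$, and put

$$C_{k+1}=\eta_k(C_k+\epsilon_k)+(1-\eta_k)F^\alpha(x_{k+1},\gamma\epsilon_k). \tag{14}$$

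**Step 4.** Choose any $\epsilon_{k+1}\in(0,\epsilon_k]$, increase $k$ by one, and return to Step 1.

**Remark 3.1.** The algorithm of [13] is the special case (3). Its Zhang-Hager average [23] has the form (14), with weight $1-1/E_{k+1}\le\eta_{\max}$ in the notation of [13]. That algorithm lowers $\epsilon_k$ after $v_k$ has been computed, and its analysis applies the lowered value to $v_k$. Here $\epsilon_k$ always denotes the tolerance actually used in Steps 1 and 3.

The second method maintains pairs $(x_k,p_k)$ with $p_k\ne x_k$, and sets

$$F_k=\Phi(x_k,p_k),\qquad v_k=(x_k-p_k)/\lambda.$$

Given $\nu\ge0$ and numbers $\epsilon_k\ge0$ with $\epsilon_k+\nu>0$, we require

$$F_k-F(x_k)\le\epsilon_k+\nu\lambda\|v_k\|^2. \tag{15}$$

The second term is a relative error in the spirit of [19], but $\nu$ need not be small. For a fixed $\tau\in(0,1)$ we replace (12) by

$$b_k=\max\left\{s_k^Ty_k,\ \ \tau|s_k^Tv_k|,\ \ 2|s_k^Tv_{k+1}|\frac{\|y_k\|}{\|v_{k+1}\|}\right\}. \tag{16}$$

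The second entry resembles Powell's damping [16].

**Procedure for evaluating a trial point $x$ at iteration $k$.** Start from any $\delta>0$.

(a) Compute $z=p^\alpha(x,\delta)$.

(b) Set $p=z$ if

$$\Phi(x,z)+\frac{\|z-p_k\|^2}{8\lambda}\le\Phi(x,p_k), \tag{17}$$

and set $p=p_k$ otherwise.

(c) If $p\ne x$ and $3\delta\le\epsilon_{k+1}+\nu\|x-p\|^2/\lambda$, return $p$. Otherwise halve $\delta$ and go to (a).

The initial point $p_0$ is found in the same way, with $p=z$ in (b) and $\epsilon_0$ in (c).

**Algorithm 3.2**

**Step 0.** Choose $x_0$, $\tau\in(0,1)$, $\sigma\in(0,1/50]$ and $\eta\in[0,1)$. Compute $p_0$. Set $C_0=F_0$ and $k=0$.

**Step 1.** Compute $d_k$ from (8)–(10) and (16).

**Step 2.** Try any finite list of positive stepsizes that ends with $\hat\alpha_k=\lambda h_k/\|d_k\|$. For each trial, obtain $p_{k+1}$ by the procedure and form $w_k$. Accept the first trial for which

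$$F_{k+1}\le C_k-\sigma\lambda\|w_k\|^2. \tag{18}$$

**Step 3.** Choose $\eta_k\in[0,\eta]$ and set $C_{k+1}=\eta_kC_k+(1-\eta_k)F_{k+1}$. Increase $k$ by one and return to Step 1.

**Remark 3.2.** Suppose that the proximal points and the line search are exact. Then $s_k^Tv_{k+1}=0$, so (16) gives $t_k=0$, and (18) follows from (7). In particular, for quadratic $f$ the method is then the linear conjugate gradient method applied to $F$.

## 4. Convergence analysis.

Parts of our results use the following assumption, which is equivalent to that of [13].

**A.** The function $F$ has a nonempty bounded level set.

By convexity, all level sets are then bounded and $X^*\neq\emptyset$. Moreover,

$$\omega(r):=\sup\{F(x)-f^*:\|g(x)\|\le r\}\to0\quad\text{as }r\downarrow0. \tag{19}$$

To see this, fix $\delta>0$ and $x^*\in X^*$, and let $D_\delta$ be the diameter of $\{F\le f^*+\delta\}$. If $F(x)>f^*+\delta$, convexity along the segment $[x^*,x]$ gives $\|g(x)\|\ge(F(x)-f^*)/\|x-x^*\|\ge\delta/D_\delta$.

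We begin with estimates for a single update. They hold whatever the errors are.

**Lemma 4.1.** *Let $Q$ be formed as in (9) from $s,w,\theta$, where $b=w^Ts>0$ and $\theta\ge b/\|w\|^2$. Let $w^\perp$ be the component of $w$ orthogonal to $s$. For $v\ne0$ put*

$$\zeta=\frac b{\|s\|\|w\|},\qquad r=-\frac{s^Tv}b,\qquad h=\frac{v^TQv}{\|Qv\|}.$$

*Then:*

(a) *$v^TQv\ge b\max\{r^2,\ \|v\|^2/(2\|w\|^2)\}$.*

(b) *If $\theta=\|s\|^2/b$, then $h\ge\zeta^2\|v\|/2$.*

(c) *If $\theta=\|s\|^2/b$ and $|r|\|w^\perp\|\le\|v\|/2$, or if $\theta=b/\|w\|^2$, then $h\ge\zeta\|v\|/3$.*

*Proof.* Since $Vv=v+rw$,

$$v^TQv=\theta\|v+rw\|^2+r^2b\ge\frac b{\|w\|^2}\left(\|v+rw\|^2+\|rw\|^2\right)\ge\frac{b\|v\|^2}{2\|w\|^2}.$$

This proves (a).

For any $u$ we have $Vu=u^\perp-(s^Tu/b)w^\perp$. Hence the Cauchy-Schwarz inequality gives

$$\|V\|^2\le1+\|s\|^2\|w^\perp\|^2/b^2=\zeta^{-2}.$$

Also $\|s\|^2/b\le\theta\zeta^{-2}$, so $\|Q\|\le2\theta\zeta^{-2}$. From $\|Qv\|^2\le\|Q\|\,v^TQv$ we obtain

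$$h^2\ge\frac{\zeta^2}{2\theta}\,v^TQv. \tag{20}$$

Inserting (a) into (20) proves (b) and the second case of (c). In the first case of (c),

$$\frac{v^TQv}\theta=\|v^\perp+rw^\perp\|^2+\frac{(s^Tv)^2}{\|s\|^2}=\|v+rw^\perp\|^2\ge\frac{\|v\|^2}4,$$

so (20) gives $h^2\ge\zeta^2\|v\|^2/8$. ∎

### 4.1. Convergence of Algorithm 3.1.

The constants in this subsection depend only on $\lambda,t,\sigma,\beta,\gamma,\eta$.

**Lemma 4.2.** *The line search (13) is finite, and for all $k$,*

$$F(x_k)\le C_k,\qquad C_{k+1}\le C_k+\epsilon_k-(1-\eta)\sigma\|s_k\|^2. \tag{21}$$

*There is $c_1>0$ such that*

$$\alpha_k<1\quad\Longrightarrow\quad\|s_k\|\ge c_1\max\{h_k,\sqrt{\epsilon_k}\}. \tag{22}$$

*Proof.* Assume $F(x_k)\le C_k$, which is true for $k=0$. For a trial step of length $\ell=\alpha\|d_k\|$, (6) and (7) give

$$F^\alpha(x_k+\alpha d_k,\gamma\epsilon_k)\le C_k-h_k\ell+\ell\sqrt{2\epsilon_k/\lambda}+\frac{\ell^2}{2\lambda}+\gamma\epsilon_k.$$

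Furthermore,

$$\ell\sqrt{2\epsilon_k/\lambda}\le\frac{1-\gamma}2\epsilon_k+\frac{\ell^2}{(1-\gamma)\lambda}.$$

The trial is therefore accepted whenever

$$A\ell^2\le h_k\ell+\frac{1-\gamma}2\epsilon_k,\qquad\text{where } A=\sigma+\frac1{2\lambda}+\frac1{(1-\gamma)\lambda}.$$

So the search is finite. If $\alpha_k<1$, the length $\|s_k\|/\beta$ was rejected. This gives (22) with $c_1=\beta\min\{1/A,\sqrt{(1-\gamma)/(2A)}\}$.

Finally, (13) and (14) give the second inequality in (21). They also give $C_{k+1}\ge F^\alpha(x_{k+1},\gamma\epsilon_k)\ge F(x_{k+1})$, which completes the induction. ∎

Call step $k$ *long* if $\|s_k\|\ge c_1\sqrt{\epsilon_k}$, and *short* otherwise. By (22), every short step has $\alpha_k=1$. After a short step we have no bound on the condition number of the next matrix. The following lemma overcomes this by showing that $\Gamma_k$ doubles along short steps while the gradient is large.

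**Lemma 4.3.** *There is a constant $K$ with the following property. If Algorithm 3.1 generates an infinite sequence and $\epsilon>\lim_k\epsilon_k$, then for all sufficiently large $k$,*

$$G_k\le K\left(\|s_k\|+\sqrt\epsilon\right). \tag{23}$$

*Proof.* Since $\epsilon_{j+1}\le\epsilon_j$, (6) gives $\|y_j\|\le\|s_j\|/\lambda+\sqrt{8\epsilon_j/\lambda}$. By (12), the vector $w_j-ts_j$ is either $y_j$ or its component orthogonal to $s_j$. With $M=t+1/\lambda+\sqrt{8/\lambda}/c_1$, it follows that

$$\max\{\|y_j\|,\|w_j\|\}\le M\max\{\|s_j\|,\ c_1\sqrt{\epsilon_j}\}. \tag{24}$$

*After a long step.* If step $j$ is long, then $\|w_j\|\le M\|s_j\|$ and $b_j\ge t\|s_j\|^2$. Lemma 4.1(a),(b) give

$$\|d_{j+1}\|\ge\frac{t}{2M^2}G_{j+1},\qquad h_{j+1}\ge\frac{t^2}{2M^2}G_{j+1}.$$

Use the first bound if $\alpha_{j+1}=1$, and the second together with (22) otherwise. For a constant $c_2>0$ we obtain

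$$\text{step $j$ is long}\quad\Longrightarrow\quad G_{j+1}\le c_2\|s_{j+1}\|. \tag{25}$$

*Along short steps.* Choose $k_0$ with $\epsilon_{k_0}\le\epsilon$, and put $\ell=c_1\sqrt\epsilon$. Call an index $j$ *high* if $G_j\ge4M\ell$.

Suppose that $j\ge k_0$, that steps $j$ and $j+1$ are short, and that $j+1$ is high. Then $G_{j+1}\ge4\|w_j\|$ by (24), and $\alpha_{j+1}=1$. With $r=-s_j^Tv_{j+1}/b_j$, Lemma 4.1(a) and (12) give

$$\Gamma_{j+1}\ge b_j\max\{r^2,8\},\qquad \Gamma_j=rb_j+s_j^Ty_j\le(r+1)b_j.$$

Since $\max\{r^2,8\}\ge2(r+1)$ for every real $r$,

$$\Gamma_{j+1}\ge2\Gamma_j,\qquad\Gamma_{j+1}\ge8t\|s_j\|^2. \tag{26}$$

For $k_0\le i<k$, call $[i,k]$ a *chain* if steps $i,\dots,k-1$ are short and the indices $i+1,\dots,k$ are high. Only finitely many intervals $[k_0,k]$ are chains. Otherwise all of them would be, and (24) and (26) would give

$$2^{j-k_0}\Gamma_{k_0}\le\Gamma_j\le\ell G_j\le\ell\left(G_{k_0}+(j-k_0)M\ell\right)$$

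for every $j\ge k_0$. This is impossible because $\Gamma_{k_0}>0$.

*Conclusion.* Let $k>k_0$ be such that $[k_0,k]$ is not a chain. If $k$ is not high, (23) is immediate. If step $k-1$ is long, it follows from (25).

In the remaining case, let $i$ be the least index for which $[i,k]$ is a chain. Then $i>k_0$, and either $i$ is not high or step $i-1$ is long. Since step $i$ is short, in both cases $G_i\le(4M+c_2)\ell$.

We have $\Gamma_{k-1}\le\ell(G_k+M\ell)\le2\ell G_k$. Applying (26) for $i\le j\le k-2$ and summing a geometric series yields

$$\|x_k-x_i\|\le\ell+\sum_{j=i+1}^{k-1}\sqrt{\frac{\Gamma_j}{8t}}\le\ell+4\sqrt{\frac{\Gamma_{k-1}}{8t}}\le\ell+2\sqrt{\frac{\ell G_k}t}.$$

Therefore

$$G_k\le G_i+\frac{\|x_k-x_i\|}\lambda+\sqrt{\frac{8\epsilon}\lambda}\le(5M+c_2)\ell+\frac{G_k}2+\frac{2\ell}{\lambda^2t}.$$

Rearranging proves (23). ∎

We can now strengthen [13, Theorem 4.7].

**Theorem 4.4.** *Let $f$ be bounded below, let Algorithm 3.1 generate an infinite sequence, and put $\bar\epsilon=\lim_k\epsilon_k$.*

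(a) *There is a constant $K'$, depending only on $\lambda,t,\sigma,\beta,\gamma,\eta$, such that*

$$\liminf_{k\to\infty}\|g^\alpha(x_k,\epsilon_k)\|\le K'\sqrt{\bar\epsilon}.$$

(b) *If Assumption A holds and $\bar\epsilon=0$, then $F(x_k)\to f^*$ and (4) holds.*

(c) *If $\sum_k\epsilon_k<\infty$, then (4) holds without Assumption A.*

*Proof.* Fix $\epsilon>\bar\epsilon$, and consider only indices so large that $\epsilon_k\le\epsilon$ and (23) holds. Call $k$ *productive* if $(1-\eta)\sigma\|s_k\|^2\ge2\epsilon$. At a productive index, (21) gives $C_{k+1}\le C_k-\epsilon$. At any other index, (23), (6) and the Lipschitz continuity of $g$ give

$$G_k\le K'\sqrt\epsilon,\qquad\|g(x_{k+1})\|\le K'\sqrt\epsilon \tag{27}$$

for a suitable constant $K'$.

(a) Since $C_k\ge f^*$, infinitely many indices are not productive. Apply (27) and let $\epsilon\downarrow\bar\epsilon$.

(b) Take $\epsilon$ so small that $B=f^*+\omega(K'\sqrt\epsilon)$ is finite. At an index that is not productive, (27) gives $F(x_{k+1})\le B$. Then (14) gives

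$$C_{k+1}\le\eta_kC_k+(1-\eta_k)B+\epsilon.$$

Thus, productive or not, every large index with $C_k\ge B+2\epsilon/(1-\eta)$ satisfies $C_{k+1}\le C_k-\epsilon$. In addition, $C_{k+1}\le C_k+\epsilon$ at all large indices. Hence

$$\limsup_{k\to\infty}F(x_k)\le\limsup_{k\to\infty}C_k\le f^*+\omega(K'\sqrt\epsilon)+\frac{2\epsilon}{1-\eta}+\epsilon.$$

Letting $\epsilon\downarrow0$ and using (19), we obtain $F(x_k)\to f^*$. Since $F(x)=f(p(x))+\lambda\|g(x)\|^2/2$, it follows that $g(x_k)\to0$. Now (4) follows from (6) and Proposition 2.1.

(c) Summing (21) gives $\sum_k\|s_k\|^2<\infty$. By (23), $\limsup_kG_k\le K\sqrt\epsilon$ for every $\epsilon>0$. Hence $G_k\to0$ and, by (6), $g(x_k)\to0$. This proves (4). ∎

**Remark 4.1.** The condition $\bar\epsilon=0$ is necessary, and the order $\sqrt{\bar\epsilon}$ in (a) is best possible. For $f(z)=\|z\|^2/(2\lambda)$, the admissible points $p^\alpha(x,\epsilon)$ fill the ball of radius $\sqrt{\lambda\epsilon}$ about $x/2$. One of them always gives $\|g^\alpha(x,\epsilon)\|\ge\sqrt{\epsilon/\lambda}$. So a prescribed nonincreasing sequence of tolerances guarantees (4), for all $f$ satisfying Assumption A and all admissible approximations, if and only if it tends to zero.

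### 4.2. Convergence and rates of Algorithm 3.2.

**Lemma 4.5.** *At a trial point that does not solve (1), the evaluation procedure is finite and its output satisfies (15). If the procedure terminates at the stepsize $\hat\alpha_k$, that stepsize satisfies (18). Moreover,*

$$F_{k+1}\le C_{k+1}\le C_k-(1-\eta)\sigma\lambda\|w_k\|^2. \tag{28}$$

*Proof.* Put $e(u)=\Phi(x,u)-F(x)$. Strong convexity of $\Phi(x,\cdot)$, applied at the midpoint of $z$ and $p_k$, gives

$$\frac{\|z-p_k\|^2}{8\lambda}\le\frac{e(z)+e(p_k)}2.$$

If (17) fails, it follows that $e(p_k)<3e(z)$. Thus $e(p)\le3\delta$ in both cases, and $p\to p(x)$ as $\delta\to0$. Since $p(x)\ne x$, the procedure stops, and its stopping test implies (15).

Assume inductively that $F_k\le C_k$. For the stepsize $\hat\alpha_k$ we have $\|s_k\|=\lambda h_k$, so

$$\Phi(x_{k+1},p_k)=F_k+v_k^Ts_k+\frac{\|s_k\|^2}{2\lambda}=F_k-\frac{\|s_k\|^2}{2\lambda}.$$

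Let $m=\|s_k\|+\|p_{k+1}-p_k\|$. Step (b) of the procedure and the Cauchy-Schwarz inequality give

$$F_k-F_{k+1}\ge\frac{\|s_k\|^2}{2\lambda}+\frac{\|p_{k+1}-p_k\|^2}{8\lambda}\ge\frac{m^2}{10\lambda}.$$

Both $\|y_k\|$ and $h_k$ are at most $m/\lambda$. Hence (16) gives $b_k/\|s_k\|\le2m/\lambda$, and

$$\|w_k\|^2\le\|y_k\|^2+b_k^2/\|s_k\|^2\le5m^2/\lambda^2.$$

Therefore $F_k-F_{k+1}\ge\lambda\|w_k\|^2/50$, which proves (18) for $\hat\alpha_k$. For whichever stepsize is accepted, (18) and Step 3 imply (28). ∎

The next lemma replaces the usual angle condition by a statement about products.

**Lemma 4.6.** *For Algorithm 3.2 and every $N\ge1$ for which $(x_N,p_N)$ is generated,*

$$\prod_{k=0}^{N-1}\|w_k\|\ge\prod_{k=0}^{N-1}\frac{\tau G_k}3. \tag{29}$$

*Proof.* The third entry in (16) ensures the hypothesis of Lemma 4.1(c) for $v=v_{k+1}$. The second entry gives $b_k/\|s_k\|\ge\tau h_k$. Hence

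$$\frac{h_{k+1}}{G_{k+1}}\ge\frac{b_k}{3\|s_k\|\|w_k\|}\ge\frac{\tau G_k}{3\|w_k\|}\cdot\frac{h_k}{G_k}. \tag{30}$$

Multiply these inequalities and use $h_0=G_0$ and $h_N\le G_N$. ∎

**Lemma 4.7.** *Let $R_0\ge\dots\ge R_N>0$ and $a>0$, and suppose that*

$$\prod_{k<N}(R_k-R_{k+1})\ge\prod_{k<N}aG_k^2. \tag{31}$$

*Then:*

(a) *$\min_{k<N}G_k^2\le R_0/(aN)$.*

(b) *If $R_k\le HG_k$ for all $k<N$, then $1/R_N\ge1/R_0+aN/H^2$.*

(c) *If $R_k\le HG_k^2$ for all $k<N$, then $R_N\le R_0\exp(-aN/H)$.*

*Proof.* Put $\delta_k=R_k-R_{k+1}$. We have

$$R_0\ge\sum_{k<N}\delta_k,\qquad\frac1{R_N}-\frac1{R_0}\ge\sum_{k<N}\frac{\delta_k}{R_k^2},\qquad\ln\frac{R_0}{R_N}\ge\sum_{k<N}\frac{\delta_k}{R_k}.$$

Bound each sum below by $N$ times the geometric mean of its terms, and apply (31). ∎

For the rates we use the purely relative conditions

$$\epsilon_k=0,\qquad C_k-F_k\le\nu\lambda G_k^2\qquad\text{for all }k. \tag{32}$$

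The second condition can always be enforced, because $\eta_k$ is chosen after $G_{k+1}$ is known. It is automatic if $\eta=0$.

**Theorem 4.8.** *Let Algorithm 3.2 generate an infinite sequence, and put*

$$\rho=\frac{(1-\eta)\sigma\tau^2}9,\qquad\bar\nu=(1+\sqrt{2\nu})^2.$$

(a) *If $f$ is bounded below, then, whatever the tolerances,*

$$\min_{k<N}\|v_k\|^2\le\frac{C_0-f^*}{\rho\lambda N}.$$

(b) *If Assumption A holds and $\epsilon_k\to0$, then $v_k\to0$, both $f(p_k)$ and $F(x_k)$ tend to $f^*$, and every accumulation point of $\{x_k\}$ solves (1).*

(c) *If Assumption A and (32) hold, and $D$ is the diameter of $\{F\le C_0\}$, then*

$$f(p_N)-f^*\le\frac{\bar\nu^2D^2}{\rho\lambda(N+1)},\qquad\min_{k<N}\|v_k\|\le\frac{4\bar\nu D}{\rho\lambda N}.$$

(d) *Suppose that (32) holds, that $X^*\ne\emptyset$, and that for some $\mu>0$ we have $f(z)-f^*\ge\frac\mu2\operatorname{dist}(z,X^*)^2$ whenever $f(z)\le C_0$. Then*

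$$f(p_N)-f^*\le(C_0-f^*)\exp\left(-\frac\rho{2\bar\nu}\cdot\frac{\lambda\mu}{1+\lambda\mu}\,N\right).$$

*The bounds on $f(p_N)-f^*$ also hold for $F(x_N)-f^*$.*

*Proof.* Put $R_k=C_k-f^*$. Since

$$C_k\ge F_k=f(p_k)+\frac\lambda2G_k^2\ge F(x_k), \tag{33}$$

the number $R_k$ is positive and bounds both objective gaps. By (28) and (29), inequality (31) holds for every $N$ with $a=\rho\lambda$.

(a) This is Lemma 4.7(a).

(b) By (a), $G_k\to0$ along a subsequence. Along it, (15) and (6) give $F_k-F(x_k)\to0$ and $g(x_k)\to0$. So $F_k\to f^*$ along this subsequence, by (19).

The sequence $C_k$ converges, and $0\le C_k-F_{k+1}\le(C_k-C_{k+1})/(1-\eta)$. Hence the whole sequence $F_k$ converges, and its limit is $f^*$. The assertions follow from (33).

(c) By (15), (32) and (6),

$$R_k\le F(x_k)-f^*+2\nu\lambda G_k^2,\qquad\|g(x_k)\|\le\sqrt{\bar\nu}\,G_k. \tag{34}$$

Both $x_k$ and $p_k$ lie in $\{F\le C_0\}$, so $\lambda G_k\le D$. Convexity gives $F(x_k)-f^*\le D\|g(x_k)\|$. Thus

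$$R_k\le(\sqrt{\bar\nu}+2\nu)DG_k\le\bar\nu DG_k.$$

Put $S=\bar\nu^2D^2/(\rho\lambda)$. Then $R_0\le\bar\nu D^2/\lambda\le S$, and Lemma 4.7(b) gives $R_N\le S/(N+1)$ for all $N$. This is the first bound.

Summation by parts now gives

$$\sum_{k<N}(k+1)^2(R_k-R_{k+1})\le\sum_{k<N}(2k+1)R_k\le2SN.$$

Comparing the arithmetic and geometric means, and using (31) and $N!\ge(N/e)^N$, we obtain

$$\rho\lambda\,(N/e)^2\min_{k<N}G_k^2\le2S.$$

The second bound follows because $e\sqrt2<4$.

(d) Write $p=p(x_k)$ and $g=g(x_k)$. Since $g\in\partial f(p)$ and $f(p)\le C_0$,

$$f(p)-f^*\le\|g\|\operatorname{dist}(p,X^*)\le\|g\|\sqrt{2(f(p)-f^*)/\mu}.$$

Hence $F(x_k)-f^*\le(2/\mu+\lambda/2)\|g\|^2$. By (34) and $2\nu\le\bar\nu$, we get $R_k\le2\bar\nu(1/\mu+\lambda)G_k^2$. Lemma 4.7(c) completes the proof. ∎

**Remark 4.2.** The bounds in (c) have the same orders in $N$ and $\lambda$ as the classical bounds for the exact proximal point method [7], with $D$ in place of the initial distance to $X^*$. They need only modest inner accuracy. Indeed, in the evaluation procedure $\|x-p\|\ge\lambda\|g(x)\|-\sqrt{6\lambda\delta}$. For $\nu>0$ the procedure therefore stops once

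$$\delta\le\frac{\lambda\|g(x)\|^2}{(\sqrt6+\sqrt{3/\nu})^2}.$$

Unlike (3), this threshold does not involve the iteration number.

## 5. Consequences for smooth problems.

Let $\varphi$ be convex with an $L$-Lipschitz gradient and minimum value $\varphi^*$. Consider (9) with $v_k=\nabla\varphi(x_k)$ and $w_k=y_k$, without shifts, truncation or restarts. We allow two kinds of line search.

- Every step satisfies the Wolfe conditions [20]
$$\varphi(x_{k+1})\le\varphi(x_k)+\sigma_1v_k^Ts_k,\qquad v_{k+1}^Ts_k\ge\sigma_2v_k^Ts_k,$$
where $0<\sigma_1<\sigma_2<1$.
- Every step minimizes $\varphi$ along $d_k$. In this case we set $\sigma_1=1$ and $\sigma_2=0$ in the constants below.

Put $\tau=1-\sigma_2$, $\rho=\sigma_1\tau^2/18$ and $R_k=\varphi(x_k)-\varphi^*$. If $\varphi$ is $\mu$-strongly convex, put $\kappa=L/\mu$.

**Theorem 5.1.** (a) *Let $\theta_{k+1}=s_k^Ty_k/\|y_k\|^2$. If $\{\varphi\le\varphi(x_0)\}$ has finite diameter $D$, then $R_N\le LD^2/(\rho N)$. If $\varphi$ is $\mu$-strongly convex, then $R_N\le R_0\exp(-2\rho N/\kappa)$.*

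(b) *Let $\theta_{k+1}=\|s_k\|^2/s_k^Ty_k$, and let $\varphi$ be $\mu$-strongly convex. Then*

$$R_N\le R_0\exp\left(-\frac{2\rho N}{\kappa(3+\ln\kappa)}\right).$$

*Proof.* We may assume $R_N>0$. Both line searches give

$$b_k\ge\tau\Gamma_k,\qquad R_k-R_{k+1}\ge\frac{\sigma_1}{2L}\|y_k\|^2. \tag{35}$$

The first inequality is immediate. For Wolfe steps, the second follows from (7) with base point $x_k$, which gives $\|y_k\|^2/(2L)\le\Gamma_k$. For exact steps, it is (7) with base point $x_{k+1}$.

(a) The second case of Lemma 4.1(c) gives (30), and hence (29). By (35), inequality (31) holds with $a=\rho/L$. Apply Lemma 4.7 with $R_k\le DG_k$ or with $R_k\le G_k^2/(2\mu)$.

(b) The number $r_k=-s_k^Tv_{k+1}/b_k=\Gamma_k/b_k-1$ satisfies $|r_k|\le1/\tau$. Call $k$ *exceptional* if $|r_k|\|y_k\|>G_{k+1}/2$, and let $B$ be the number of exceptional indices $k<N$.

At an exceptional index, $G_k\le G_{k+1}+\|y_k\|\le3\|y_k\|/\tau$. So (35) gives $R_k-R_{k+1}\ge2\rho R_k/\kappa$, and therefore

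$$R_N\le R_0\exp(-2\rho B/\kappa). \tag{36}$$

At the other indices, (30) holds by Lemma 4.1(c). At every index, $b_k\ge\mu\|s_k\|^2$ and $b_k\ge\|y_k\|^2/L$, so the number $\zeta$ of Lemma 4.1 is at least $\kappa^{-1/2}$. By Lemma 4.1(b), inequality (30) thus holds at exceptional indices with an additional factor $\kappa^{-1/2}$. Consequently (31) holds with $a=\rho\kappa^{-B/N}/L$, and

$$R_N\le R_0\exp\left(-2\rho N\kappa^{-1-B/N}\right). \tag{37}$$

If $B\ge N/(3+\ln\kappa)$, use (36). Otherwise $\kappa^{-B/N}\ge1/e$, and (37) gives the result. ∎

**Remark 5.1.** The method in (a) is the Perry-Shanno method [18], which is also L-BFGS [11] with memory one and its usual scaling. With exact line search, its iterates are those of the Polak-Ribière-Polyak method. For that method, Theorem 5.1 gives $R_N\le R_0e^{-N/(9\kappa)}$. The bound in [3] is $R_N\le R_0\left((\kappa^2-1)/(\kappa^2+1)\right)^{2N}$, so ours has the better order for large $\kappa$.

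## 6. Concluding remarks.

For convex functions with bounded level sets, the method of Ou and Zhou converges with any nonincreasing tolerances that tend to zero. After a change of line search, its fixed shift can also be removed, and relative errors of any size then give rates whose constants do not depend on the dimension. Both results rest on the ability of the memoryless update to recover from a poor direction.

The rates count outer iterations rather than subgradient evaluations, and they are not accelerated rates. We have not proved convergence of the whole sequence $\{x_k\}$, and we report no numerical experiments. It remains to be decided whether the logarithm in Theorem 5.1(b) is necessary, and whether Theorem 4.4 extends to longer memory.
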